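# Symmetric Label Noise and Generic Cryptography: A Trapdoor of No Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some learners, such as the minimiser of the unhinged loss, are unharmed by symmetric label noise (SLN). Does *every* efficient learner have a noise-tolerant counterpart? The expected answer is no, but the evidence rests on algebraic assumptions such as the hardness of noisy parity. Many other separations in learning theory need only a one-way function. We prove that this one has no black-box proof from one-way functions, or even from trapdoor permutations. Relative to a random trapdoor permutation and a PSPACE oracle, one polynomial-time compiler turns *any* learner into a learner that matches its clean risk from noisy labels, on *every* distribution and without knowing the noise rate. Thus there is a world with public-key cryptography in which PAC learning and SLN learning coincide. The main tool is a lemma that uses noisy labels to list the frequent outputs of an arbitrary computation on clean examples. We also show that the result fails for slightly non-uniform noise, and that other oracles produce a sharp threshold at any chosen rational noise rate.

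## 1 Is label noise an obstacle to efficient learning?

In learning with symmetric label noise (SLN learning), each training label is flipped independently with probability $\rho<1/2$, and the learner is judged on clean data [Angluin and Laird, 1988]. Such noise defeats convex potential minimisation over linear scorers [Long and Servedio, 2010]. That failure can be repaired: van Rooyen, Menon and Williamson [2015] showed that the unhinged loss has the same minimisers with and without noise. More broadly, any statistical query learner can be made noise-tolerant [Kearns, 1998], as can certain other learners [Blum et al., 2003; Feldman, 2017].

The basic question is whether *all* efficient learners can be repaired. Parities suggest not, since they are easy to learn from clean labels and appear hard to learn from noisy ones [Blum et al., 1993]. But this evidence assumes the hardness of a particular noisy learning problem. Elsewhere one can do better. Any one-way function separates PAC from mistake-bound learning [Blum, 1994], and private from online learning [Bun, 2020]. One would like the same for label noise.

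In this paper, we show that no relativising argument can achieve this, even from trapdoor permutations. Relative to a suitable oracle, trapdoor permutations are secure and yet every learner can be made SLN-robust (Proposition 2). PAC learning and SLN learning then coincide (Proposition 3). In contrast, lattice assumptions do give a separation (Proposition 1), and one-way functions give one as soon as the noise is slightly non-uniform (Proposition 6). No relativising argument can show that the noise rate is irrelevant either (Proposition 7).

Several of our ingredients are known. Learning an algorithm's frequent oracle queries goes back to Impagliazzo and Rudich [1989]; see also Barak and Mahmoody [2009]. Proposition 4 is a variant of presampling [Unruh, 2007; Coretti et al., 2018]. We also use decorrelation by conditioning [Montanari, 2008; Raghavendra and Tan, 2012] and multiplicative weights [Freund and Schapire, 1999]. Closest in spirit are the black-box impossibility results for pseudorandom codes [Garg et al., 2025; Döttling et al., 2025]. These show that generic cryptography cannot make a pseudorandom object robust to noise, whereas we show that it cannot make a learning problem fragile to noise. We believe the listing lemma (Proposition 5) and the resulting compiler to be new.

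## 2 Background and problem setup

### 2.1 Learners, risks, and label noise

Let $D$ be a distribution on $\{0,1\}^n\times\{\pm1\}$. Its labels need not be deterministic. We write $\mathrm{SLN}(D,\rho)$ for the result of flipping the label with probability $\rho$.

A *learner* is a randomised program that reads labelled examples and one unlabelled instance, and predicts a label. It has *size* $\kappa$ if its description length, its running time and $n$ are at most $\kappa$, and it reads fewer than $\kappa$ examples. Its risk is
$$\mathrm{err}(A;D,\rho)=\mathbb P\big(A(S,x)\ne y\big),$$
where $S$ is an i.i.d. sample from $\mathrm{SLN}(D,\rho)$ and $(x,y)\sim D$.

A concept class is *PAC learnable* if risk $\epsilon$ is achievable in polynomial time from clean examples, for every concept and instance distribution. This prediction formulation is equivalent to the usual one [Haussler et al., 1991]. The class is *SLN learnable* if the same holds for every $\rho\le\bar\rho$, in time also polynomial in $1/(1-2\bar\rho)$, given a bound $\bar\rho<1/2$.

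The *unhinged loss* of a score $v$ on a label $y$ is $1-yv$. For $v\in[-1,1]$, it is twice the error of a random label with mean $v$.

### 2.2 Ideal trapdoor permutations

The oracle $\mathcal O$ consists, for each *level* $\lambda\ge1$, of independent uniformly random permutations $G$ and $(E_p)_{p\in\{0,1\}^\lambda}$ of $\{0,1\}^\lambda$. It answers three kinds of query:
$$G(s),\qquad E(p,u)=E_p(u),\qquad \mathrm{Inv}(s,v)=E_{G(s)}^{-1}(v).$$
Here $s$ is a secret key and $G(s)$ is its public key. By convention, every query $\mathrm{Inv}(s,\cdot)$ is preceded by $G(s)$. Each query then *uses* one *entry*, which is a fact of the form $G(s)=p$ or $E_p(u)=v$. A *table* is a finite set of entries.

Algorithms also have an oracle for an ordinary PSPACE-complete problem, which has no access to $\mathcal O$. The trapdoor permutation is thus the only source of cryptographic hardness.

## 3 SLN-robustness of efficient learners: formalisation

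### 3.1 Robustifying compilers

For van Rooyen et al. [2015], a loss and a function class are SLN-robust if the minimiser performs equally well with and without noise. We apply this requirement to arbitrary programs, and permit a polynomial overhead.

**Definition 1.** A *robustifying compiler* is a learner $\mathcal R$ that takes a learner $A$ and its size $\kappa$ as extra inputs, runs in time $\mathrm{poly}(\kappa)$, and satisfies
$$\mathrm{err}\big(\mathcal R(A,\kappa);D,\rho\big)\le \mathrm{err}(A;D,0)+1/\kappa \tag{1}$$
for all large $\kappa$, all $A$ of size $\kappa$, all $D$, and all $\rho$ with $1-2\rho\ge1/\kappa$. The compiler is not told $\rho$.

Since $\kappa$ is only an upper bound, increasing it gives any inverse-polynomial accuracy.

### 3.2 Algebraic assumptions rule out a compiler

The hardness of noisy parity rules out such a compiler. So does the learning with errors (LWE) assumption. For a prime $5\le q\le\mathrm{poly}(n)$ and a uniform secret $s\in\mathbb F_q^n$, it says that pairs $(a,\langle a,s\rangle+e)$ with $a$ uniform are indistinguishable from uniform pairs. We take the error law to be known, with $|e|<q/4$ and $\mathbb P(e=0)\ge1/q$. Up to negligible changes, this covers the parameters for which Regev [2009] gave a quantum reduction from worst-case lattice problems. The following observation may be folklore. (Proofs are in Appendix A.)

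**Proposition 1.** *The class of hyperplanes $\{(a,b):b=\langle a,s\rangle\}$ over $\mathbb F_q$ is PAC learnable. Under LWE, it is not efficiently learnable at any noise rate $\rho\in[1/\mathrm{poly}(n),1/2)$.*

### 3.3 Could generic assumptions do the same?

There is a natural plan. Label the instances with a pseudorandom function, and arrange that $t$ correct labels reveal its key while noisy labels do not. Gaussian elimination shows that a key can depend on the labels in a very fragile way. A noisy learner cannot simply rerun the clean one, since $t$ labels are all correct with probability $(1-\rho)^t$. Nor can it use the PSPACE oracle to test all keys, since each test needs queries to $\mathcal O$.

We now show that this plan fails, as does every other black-box plan.

## 4 Every learner can be made SLN-robust

The following is our main result.

**Proposition 2.** *There is a single polynomial-time oracle machine which, for almost every $\mathcal O$, is a robustifying compiler relative to $(\mathcal O,\mathrm{PSPACE})$.*

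The learner, the distribution and the noise rate may all depend arbitrarily on $\mathcal O$. In particular, $D$ need not be efficiently samplable.

**Proposition 3.** *There is an oracle relative to which:*

1. *trapdoor permutations exist, and are secure against algorithms running in time $2^{\lambda/4}$;*
2. *every PAC learnable class is SLN learnable, and properly so if it is properly PAC learnable.*

*Hence no relativising proof, and in particular no fully black-box proof, derives a separation of PAC and SLN learning from trapdoor permutations or from one-way functions.*

Learning is not trivial in this world. Pseudorandom functions exist there, so polynomial-size oracle circuits are not learnable [Goldreich et al., 1986]. The compiler also reaches beyond statistical queries, since it handles parities.

## 5 Constructing the compiler

We round $\kappa$ up to a power of two, and pad $A$ so that it makes exactly $T=2\kappa$ queries to $\mathcal O$. We fix the unoptimised parameters
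$$\delta=\kappa^{-4},\quad N=\kappa^{10},\quad m=\kappa^{40},\quad M=\kappa^{86},\quad K_0=\kappa^{96},\quad\theta=\kappa^{-102}.$$

The compiler works with a pool of instances $x_1,\dots,x_M$ whose clean labels $y\in\{\pm1\}^M$ it does not know. Let $\mathcal Z=[M]\times\{\pm1\}$. A *clean draw* is a pair $(i,y_i)$ with $i$ uniform. An *observation* is a clean draw whose label is flipped with probability $\rho$. A *clean run* executes $A$ on $\kappa$ independent clean draws: the first $\kappa-1$ supply training examples, and the last supplies the test example.

### 5.1 Only repeated queries matter

The pool holds limited information about $\mathcal O$. After many clean runs, a further run therefore sees essentially random answers, except on entries already used.

**Proposition 4.** *Let $a$ be a random variable with at most $2^S$ values, jointly distributed with $\mathcal O$. Suppose an algorithm with input $a$ and independent coins queries $\mathcal O$ in phases $0,1,\dots,K_0$. Pick $K$ uniformly from $\{0,\dots,K_0-1\}$. Let the history consist of $K$, $a$, and the coins and answers of phases $0,\dots,K$.*

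*Define the ideal phase $K+1$ by using a fresh random oracle, conditioned only on the entries in the history. The joint laws of (history, real phase) and (history, ideal phase) are within total variation distance $\sqrt{S/K_0}$.*

The earlier runs use only polynomially many entries. It will thus suffice to know the answers to the queries that clean runs make with inverse-polynomial probability.

### 5.2 Frequent clean queries can be listed from noisy labels

The compiler cannot perform even one clean run. Nevertheless, it can find those queries.

**Proposition 5 (Listing lemma).** *Let $F$ be any randomised map from $\mathcal Z^\kappa$ to a finite set of strings. Let $f_y$ be the law of $F$ on $\kappa$ independent clean draws. There is a map from $m$ observations to a list $\mathcal L$ of at most $\kappa^C$ strings, with $C$ an absolute constant, such that*
$$\mathbb E\sum_{q\notin\mathcal L,\ f_y(q)\ge\theta}f_y(q)\le10\delta$$
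*for every $y$ and every $\rho$ with $1-2\rho\ge1/\kappa$. If $F$ is computed from a polynomial-length description in polynomial space, with polynomially many coins and output bits, then the list is computable in polynomial space.*

Given the observations, the labels in a random block of $N$ pool points are nearly independent. The error in this statement is about $\delta$, which is far too large to detect a query of probability $\theta$ directly. We apply it instead to the event that a query is frequent *within the block*. Under independent labels, such a query almost always has noticeable probability given just 13 labelled points, and we can enumerate these.

### 5.3 The compiler ends by minimising the unhinged loss

For a table $\Lambda$, let $\mathrm{Sim}(\Lambda)$ execute $A$ on an element of $\mathcal Z^\kappa$ without using $\mathcal O$. A query covered by $\Lambda$, or by an earlier entry of this execution, is answered from the first such entry. Any other query receives a uniform string of the right length, and the resulting entry is recorded.

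Given $M-1$ noisy examples and a test instance, the compiler proceeds as follows.

1. Insert the test instance at a uniform position to form the pool. Draw $T+1$ batches of $m$ uniform indices, and read their noisy labels. If an index repeats or equals the test position, output $+1$.
2. Let $\Lambda_0$ contain all entries of level at most $\lambda_0=C'\log_2\kappa$, for a large absolute constant $C'$.
3. For $r=1,\dots,T$, let $F_r$ output the $r$-th query of $\mathrm{Sim}(\Lambda_{r-1})$. Apply Proposition 5 to $F_r$ and batch $r$, obtaining $\mathcal L_r$. Ask $\mathcal O$ every query in $\mathcal L_r$, and add the entries to $\Lambda_{r-1}$ to form $\Lambda_r$.
4. For $z\in\mathcal Z^{\kappa-1}$, let $g_z(i)\in[-1,1]$ be the mean output of $\mathrm{Sim}(\Lambda_T)$ with training sequence $z$ and test instance $x_i$. Choose $\hat z$ so that $g_{\hat z}$ minimises the unhinged loss on the last batch. Output a random label whose mean is $g_{\hat z}$ at the test position.

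The lists and $\hat z$ are computed from explicit tables in polynomial space. With the PSPACE oracle, the compiler therefore runs in polynomial time.

## 6 Limits of the result

### 6.1 The noise must be uniform

One might expect Proposition 2 to survive small perturbations of the flip probability. It does not.

**Proposition 6.** *Assume one-way functions exist. Fix a rational $\rho\in(0,1/2)$ and $\gamma=2^{-r}\le\rho$. There is a family of distributions on each of which a fixed efficient learner has risk at most $\gamma+o(1)$ from clean labels. If the flip probability may vary with the instance within $[\rho-\gamma,\rho]$, then every efficient learner has risk at least $1/4-o(1)$ on some member of the family.*

The proof relativises, so this also holds in the world of Proposition 3.

### 6.2 Other oracles give sharp noise thresholds

Statistical query learners tolerate all rates below $1/2$. There is no relativising explanation for this all-or-nothing behaviour.

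**Proposition 7.** *For every rational $\rho^*\in[0,1/2)$, there are an oracle and a concept class with the following property. The class is efficiently learnable at rate $0$ and at every rational rate below $\rho^*$, but at no rational rate in $(\rho^*,1/2)$.*

## 7 Conclusion and future work

When an ideal trapdoor permutation is the only source of hardness, symmetric label noise costs every learner at most a polynomial overhead. A proof that SLN learning is harder than PAC learning must therefore use a more structured assumption or a non-relativising technique. The compiler is not a practical algorithm: its polynomial is enormous, and under LWE the PSPACE oracle cannot be dropped. It remains open whether the hardness of factoring or of the Diffie–Hellman problem implies a separation, and whether a sharp constant noise threshold follows from a standard assumption.

## Appendix A: Proofs of results in main body

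We prove Propositions 4 and 5 before Proposition 2, which uses them. Throughout, $\kappa$ is large and information is measured in nats.

### Proof of Proposition 1

Without noise, one learns by taking the span of the positive examples [Helmbold et al., 1992].

Let $P$ and $Q$ be uniform on the hyperplane and on its complement, and let $\alpha=\mathbb P(e=0)$. Multiplying an LWE pair by a uniform non-zero scalar gives a sample from $\alpha P+(1-\alpha)Q$. If we first add $\lfloor q/2\rfloor$ to the last coordinate, the error is non-zero, and we get a sample from $Q$. By mixing these two streams, we can sample any mixture with weight at most $\alpha$ on $P$.

Let $D$ have class-conditional distributions $P,Q$ and base rate $\pi=\alpha\rho$. Under $\mathrm{SLN}(D,\rho)$ each label has probability at least $\rho$. Given either noisy label, the weight on $P$ is thus at most $\pi/\rho=\alpha$. So we can sample $\mathrm{SLN}(D,\rho)$.

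A predictor of risk at most $\pi/8$ outputs $+1$ with probability at least $7/8$ on $P$ and at most $1/8$ on $Q$. Its acceptance probabilities on the two streams differ by at least $3\alpha/4$. For uniform input pairs, the two streams are identically distributed. Estimating the difference therefore breaks LWE. ∎

### Proof of Proposition 4

Compare the real experiment with one in which $a$ and $\mathcal O$ have the same marginals but are independent. The Kullback–Leibler divergence between the two laws of $(a,\mathcal O)$ is $I(a;\mathcal O)\le S\ln2$. By data processing, this also bounds the divergence between the laws of the complete transcript, including $a$ and the coins.

In the second experiment, the oracle given any history is a random oracle conditioned on the entries seen. So the next phase has exactly the ideal law. By the chain rule, the expected conditional divergences between real and ideal phases sum to at most $S\ln2$. Averaging over $K$, and applying Pinsker's and Jensen's inequalities, gives the claim. ∎

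### Proof of Proposition 5

Call the sum in the statement the *loss* of a list. Enlarging a list never increases its loss. In Steps 1–3, assume that $\rho$ is known and that $y$ is drawn from a known prior.

**Step 1: a random block is nearly independent.** Let $o_1,\dots,o_m$ be the observations, and put $V_s=(o_1,\dots,o_s)$. Define a distribution on $\mathcal Z$ by
$$\nu_s(i,\sigma)=\mathbb P(y_i=\sigma\mid V_s)/M.$$
Let $Z=(z_1,\dots,z_N)$ be a block of clean draws. Its indices are independent of the observations, so for each $\ell\le N$,
$$\sum_{s=0}^{m-1}I(Z_{<\ell};o_{s+1}\mid V_s)=I(Z_{<\ell};V_m)\le N\ln2 .$$
For a uniform index $i$, put
$$\Delta_{s,\ell}=\mathbb P(y_i=1\mid V_s,Z_{<\ell})-\mathbb P(y_i=1\mid V_s).$$
Label noise multiplies this difference by $1-2\rho$. By Pinsker's inequality, the $s$-th summand above is therefore at least $2\kappa^{-2}\,\mathbb E\Delta_{s,\ell}^2$. For $s$ uniform in $\{0,\dots,m-1\}$, this gives $\mathbb E|\Delta_{s,\ell}|\le\kappa\sqrt{N/m}$.

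Now $\mathbb E|\Delta_{s,\ell}|$ is the expected total variation distance between $\nu_s$ and the law of $z_\ell$ given $(V_s,Z_{<\ell})$. Summing over $\ell$,
$$\mathbb E\ \mathrm{TV}\big(\mathrm{Law}(Z\mid V_s),\ \nu_s^{\otimes N}\big)\le\kappa N^{3/2}m^{-1/2}=\delta. \tag{2}$$

**Step 2: the list.** Consider fixing the values of at most 13 of the $\kappa$ arguments of $F$, and drawing the others independently from $\nu_s$. Put $q$ in $\mathcal L^{(s)}$ if some such choice gives $\mathbb P(F=q)\ge\delta^2\theta$. Then
$$|\mathcal L^{(s)}|\le(2M\kappa+1)^{13}/(\delta^2\theta).$$

**Step 3: the loss.** Let $f_Z$ be the law of $F(Z_J)$, where $J$ is a uniform sequence of $\kappa$ distinct positions in $[N]$. Then $\mathbb E[f_Z\mid y,V_s]=f_y$, so the expected loss of $\mathcal L^{(s)}$ equals
$$\mathbb E\sum_{q\notin\mathcal L^{(s)},\ f_y(q)\ge\theta}f_Z(q).$$
The terms with $f_Z(q)<\delta f_y(q)$ sum to at most $\delta$. The others sum to at most
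$$W(Z)=\sum_{q\notin\mathcal L^{(s)},\ f_Z(q)\ge\delta\theta}f_Z(q).$$
This quantity lies in $[0,1]$ and depends only on $Z$ and $V_s$. By (2), we may bound its expectation under $Z\sim\nu_s^{\otimes N}$, at an additive cost of $\delta$.

Under that law,
$$\mathbb E\,W(Z)\le\frac1{\delta\theta}\,\mathbb E\sum_{q\notin\mathcal L^{(s)}}f_Z(q)^2 .$$
The last expectation is the probability that two executions $F(Z_J)$ and $F(Z_{J'})$, with independent positions and coins, output the same unlisted string. The sequences $J$ and $J'$ share at least 14 positions with probability at most
$$(\kappa^2/N)^{14}=\kappa^{-112}\le\delta^2\theta.$$
Otherwise, condition on $J,J',Z_J$ and the first output $q$. At most 13 arguments of the second execution are then fixed, and the rest are independent draws from $\nu_s$. If $q$ is unlisted, it recurs with probability less than $\delta^2\theta$.

Hence $\mathbb E\,W(Z)\le2\delta$. Averaged over $s$, the expected loss is at most $4\delta$, and the same bound holds for the list $\bigcup_{s<m}\mathcal L^{(s)}$.

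**Step 4: removing the prior.** Start with weights $w_1(y)=1$. For $k=1,\dots,R=M/\delta$, form the list rule above for the prior proportional to $w_k$. Let $c_k(y)\in[0,1]$ be its expected loss on $y$, rounded up to a multiple of $\delta$. Set $w_{k+1}(y)=w_k(y)(1+c_k(y))$.

The total weight grows by a factor of at most $1+5\delta$ per step. Since $1+c\ge2^c$ on $[0,1]$, every $y$ satisfies
$$2^{\sum_kc_k(y)}\le2^Me^{5\delta R}.$$
So $\min_kc_k(y)\le9\delta$. The union of the $R$ lists thus has expected loss at most $9\delta$ for every $y$.

**Step 5: unknown noise rate.** Take a further union over all admissible rates that are multiples of $\delta/m$. (A rule returns the empty list on observations that are impossible at its rate.) For one of these rates, the law of the observations is within total variation distance $\delta$ of the true law. The expected loss is therefore at most $10\delta$, and the list has size $\kappa^{O(1)}$.

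Finally, each posterior probability and each expected loss is obtained from sums of exponentially many rationals with a common denominator of polynomial length. These can be evaluated in polynomial space, given a subroutine for $w_k$. The rounding keeps the weights of polynomial length. The recursion defining $w_k$ has depth at most $R$, so the whole computation takes polynomial space. ∎

### Proof of Proposition 2

Fix $\kappa$. Call $\mathcal O$ *bad* if (1) fails for some admissible $(A,D,\rho)$. Only finitely many entries of $\mathcal O$ are relevant, so we may choose such a triple as a function of these entries. For other oracles, choose any fixed admissible triple. We will show that $\mathbb P(\text{bad})=O(\kappa^{-2})$. The Borel–Cantelli lemma then completes the proof.

**Step 1: the experiment.** Draw $\mathcal O$, and a pool of $M$ clean examples from the chosen $D$. Draw $T+1$ batches of independent observations, and an independent uniform test position. Run steps 2–4 of the compiler. This can be coupled with the actual compiler unless two indices coincide, which has probability $O(T^2m^2/M)=O(\delta)$.

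Let $a$ consist of the indicator that $\mathcal O$ is bad, the description of $A$, the labelled pool, and the noisy labels of all observations. It has $S=O(\kappa M)$ bits, so $\sqrt{S/K_0}\le\delta$. Given $a$, the compiler uses only independent coins and oracle queries.

For the analysis, also perform $K_0$ clean runs with the real oracle. Pick $K$ uniformly from $\{0,\dots,K_0-1\}$. Let $\Pi$ be the set of entries used by runs $1,\dots,K$, and call run $K+1$ the *target run*.

For any fixed $r\in\{0,\dots,T\}$, apply Proposition 4 with phase 0 consisting of drawing all the compiler's indices and constructing $\Lambda_r$. At a cost of $\delta$ in total variation, we may replace the target run by an *ideal run*, whose oracle is random conditioned on $\Lambda_r\cup\Pi$.

**Step 2: coupling an ideal run with the simulation.** Write $\Lambda=\Lambda_r$. Give the ideal run and $\mathrm{Sim}(\Lambda)$ the same clean draws and the same coins for $A$.

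The number of entries of level above $\lambda_0$ in $\Lambda$, in $\Pi$ and in the current run is at most
$$L=2T\kappa^C+(K_0+1)T.$$
This does not depend on $C'$. Choose $C'$ so that $2TL2^{-\lambda_0}\le\delta$.

Suppose the two executions agree so far, and no entry of $\Pi\setminus\Lambda$ has been used. If the next query is covered by $\Lambda$ or by an earlier entry of the run, both executions receive the same answer. If it is covered neither by these nor by $\Pi$, its level $\lambda$ exceeds $\lambda_0$. Its ideal answer is then uniform on at least $2^\lambda-L$ strings, so the two answers can be made equal except with probability $L2^{-\lambda}$.

Declare a *failure* if these answers differ, or if a new answer to a $G$-query is a public key occurring in $\Pi$. The total failure probability is at most $2TL2^{-\lambda_0}\le\delta$.

Barring failure, the executions agree up to and including the asking of the first query that uses an entry of $\Pi\setminus\Lambda$. That query belongs to the set $B$ consisting of:

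- $G(s)$, for each entry $G(s)=p$ of $\Pi$;
- $E(p,u)$, for each entry $E_p(u)=v$ of $\Pi$;
- $\mathrm{Inv}(s,v)$, for each entry $E_p(u)=v$ of $\Pi$ such that $G(s)=p$ is in $\Lambda$.

For the last case, note that the preceding query $G(s)$ did not use an entry of $\Pi\setminus\Lambda$. Barring failure, its entry was not new either, so it lies in $\Lambda$. Since $G$ is injective, $|B|\le2K_0T$. The set $B$ is determined before the target run begins.

**Step 3: the tables contain the repeated entries.** Let $e_r$ be the probability that one of the first $r$ queries of the real target run uses an entry of $\Pi\setminus\Lambda_r$. Thus $e_0=0$.

Let $\mathcal E_r$ be the event that the target run first uses an entry of $\Pi\setminus\Lambda_{r-1}$ at query $r$, and that this query is not in $\mathcal L_r$. The tables increase, and $\Lambda_r$ covers every query in $\mathcal L_r$. Hence
$$e_r\le e_{r-1}+\mathbb P(\mathcal E_r).$$

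The list $\mathcal L_r$ is determined by $a$, the indices and $\Lambda_{r-1}$. We may therefore apply Steps 1 and 2 with $\Lambda_{r-1}$. Writing $f_y$ for the law of $F_r$ on clean draws, we obtain
$$\mathbb P(\mathcal E_r)\le2\delta+\mathbb E\,f_y(B\setminus\mathcal L_r)\le2\delta+2K_0T\theta+\mathbb E\sum_{q\notin\mathcal L_r,\ f_y(q)\ge\theta}f_y(q).$$
Here $2K_0T\theta\le\delta$. To bound the last term, condition on $\mathcal O$, the labelled pool and the earlier batches. This fixes $F_r$, $y$ and $\rho$, while batch $r$ remains fresh. Proposition 5 bounds the term by $10\delta$. Thus $e_T\le13T\delta$.

**Step 4: the simulation is as accurate as $A$.** Apply Steps 1 and 2 with $\Lambda_T$. The ideal run uses an entry of $\Pi\setminus\Lambda_T$ with probability at most $e_T+\delta$. Since badness is recorded in $a$,
$$\mathbb P(\text{bad, and }\mathrm{Sim}(\Lambda_T)\text{ errs})\le\mathbb P(\text{bad, and the target run errs})+e_T+3\delta. \tag{3}$$
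Given $\mathcal O$, the target run errs with probability at most $\mathrm{err}(A;D,0)+\kappa^2/M$, because distinct pool points are independent samples from $D$.

**Step 5: the unhinged minimiser is as accurate as the simulation.** Condition on $\mathcal O$, the labelled pool and the first $T$ batches. Let
$$U(z)=1-\frac1M\sum_{i=1}^My_i\,g_z(i)$$
be the clean unhinged risk on the pool. The error probability of $\mathrm{Sim}(\Lambda_T)$ on clean draws is an average of values $U(z)/2$, so it is at least $\min_zU(z)/2$. The compiler errs with probability $\mathbb E\,U(\hat z)/2$.

The empirical unhinged loss of $g_z$ on the last batch has mean $2\rho+(1-2\rho)U(z)$. There are fewer than $(2M)^\kappa$ choices of $z$. Hoeffding's inequality and a union bound give
$$\mathbb E\,U(\hat z)\le\min_zU(z)+O\Big(\kappa\sqrt{\kappa\ln(2M)/m}\Big)\le\min_zU(z)+\delta .$$

Combining this with (3) and the coupling in Step 1,
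$$\frac{\mathbb P(\text{bad})}{\kappa}\le\mathbb E\Big[\mathbf 1_{\rm bad}\cdot\big(\mathrm{err}(\mathcal R(A,\kappa);D,\rho)-\mathrm{err}(A;D,0)\big)\Big]=O(T\delta)=O(\kappa^{-3}),$$
as required. ∎

### Proof of Proposition 3

Suppose an algorithm receives $p=G(s)$ and $v=E_p(u)$ for uniform $s,u$, and makes $Q\le2^{\lambda/4+1}$ queries. Until it uses the entry $G(s)=p$ or $E_p(u)=v$, each query does so with probability at most $1/(2^\lambda-Q)$. The same bound applies to its final guess. It thus finds $u$ with probability $O(2^{-3\lambda/4})$, whatever other computation it performs.

There are countably many algorithms. By Markov's inequality and the Borel–Cantelli lemma, for almost every $\mathcal O$ each of them succeeds with probability at most $2^{-\lambda/2}$ for all large $\lambda$. Fix such an $\mathcal O$ for which Proposition 2 also holds.

Given a PAC learner, run the compiler on its version with risk $\epsilon/2$. Take $\kappa$ large enough to exceed the learner's size, $2/\epsilon$ and $1/(1-2\bar\rho)$. The result is an SLN learner with risk $\epsilon$.

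If a proper learner uses $t$ examples and has failure probability $\eta$, first obtain an SLN learner with risk $\eta/t$. Use it to label $t$ fresh instances, and pass these to the proper learner. The total failure probability is at most $2\eta$.

The final claim follows because fully black-box proofs relativise [Reingold et al., 2004]. ∎

### Proof of Proposition 6

Let $h$ be a pseudorandom function with $n$-bit keys and $r$-bit outputs [Goldreich et al., 1986; Håstad et al., 1999]. Instances $x=(a,j,b,u)$ are uniform on $\{0,1\}\times[n]\times\{0,1\}\times\{0,1\}^n$. Call the set of instances with a given $(a,j,b)$ a cell. For keys $k,k'$, define the labels as follows.

- If $a=1$, the label is the first bit of $h_k(x)$.
- If $a=0$, the label is positive exactly when $b=k_j$ and $h_{k'}(x)=0^r$.

Keep the key pairs for which every cell $(0,j,k_j)$ has a positive fraction in $[\gamma/2,2\gamma]$. By pseudorandomness, this discards a negligible fraction of pairs.

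Clean examples reveal each $k_j$ through the cell in which positives occur. Predicting with $h_k$ when $a=1$, and $-1$ otherwise, gives risk at most $\gamma+o(1)$.

Now use the flip probability $(\rho-\gamma)/(1-2\gamma)\in[\rho-\gamma,\rho]$ on the cells $(0,j,k_j)$, and $\rho$ elsewhere. Take independent random keys, and replace $h_{k'}$ by a random function. Unless an instance repeats, the noisy labels with $a=0$ are then independent and positive with probability exactly $\rho$, regardless of $k$. So we may replace $h_k$ by a random function as well. The learner now errs with probability $1/2-o(1)$ when $a=1$. ∎

### Proof of Proposition 7

For each $n$, let $c_k(x)$, for $k,x\in\{0,1\}^n$, be independent uniform signs. The class is $\{c_k\}$. The oracle evaluates $c_k(x)$ and also answers *search* queries. Given $n^2$ labelled examples with distinct instances, it returns the keys $k$ for which $c_k$ disagrees with at most $\rho^*n^2$ labels, truncated to the first $n^2$ such keys.

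For a fixed search query, each key qualifies independently with probability $e^{-\Omega(n^2)}$. Truncation thus has probability $e^{-\Omega(n^4)}$, and there are $2^{O(n^3)}$ search queries. Almost surely, no truncation occurs for large $n$.

*Learning below the threshold.* Draw a sample of size polynomial in $n/\epsilon$, and form the majority-vote lookup table. If $n^2$ distinct instances appear, also search on their first occurrences. Return the candidate that does best on fresh noisy data.

If the $n^2$ likeliest instances have mass at least $1-\epsilon/2$, the lookup table has error at most $\epsilon$ with high probability. The same is true if $\epsilon\le2^{-n}$. Otherwise, each draw is new with probability at least $\epsilon/2$ until $n^2$ distinct instances have appeared. The search then returns the true key, except with probability $e^{-2(\rho^*-\rho)^2n^2}$ when $\rho<\rho^*$, and always when $\rho=0$. The selected candidate thus has risk $O(\epsilon)$.

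*Hardness above the threshold.* Take uniform instances and a uniform key $k$. Consider an algorithm that uses at most $Q=\mathrm{poly}(n)$ examples and queries in predicting $n$ fresh test labels. Compare two experiments. In the first, labels come from a random function $c$ independent of the oracle. In the second, the oracle's row $c_k$ is replaced by $c$; this is the real experiment.

The two agree unless $k$ is evaluated, $k$ is returned by a search in the first experiment, or $c$ qualifies for a search. In the first experiment $k$ is independent of the view, so the first two events have probability $O(Qn^22^{-n})$. All sampled instances are distinct except with probability $2^{-\Omega(n)}$. Given the view, the values of $c$ are then independent, and any guess of one is wrong with probability at least $\rho$. So the third event has probability at most $Qe^{-2(\rho-\rho^*)^2n^2}$.

In the first experiment, three quarters of the test labels are predicted correctly with probability $2^{-\Omega(n)}$. The same therefore holds in the real experiment. Markov's inequality and the Borel–Cantelli lemma, over the countably many algorithms and rational rates, give the required oracle. ∎
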